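# Minimax Mean-Squared Error Estimation of Multichannel Signals with Group Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Beck, Eldar and Ben-Tal found the linear minimax mean-squared error (MSE) estimator for block circulant systems with complex inputs by pooling the norm bounds on the individual inputs into a single bound. We ask which symmetries permit this step. The channels are indexed by the elements of a finite group, under which the system and the noise covariance are invariant. For known system matrices, we express the worst loss from pooling through the irreducible representations of the group. With complex data, no system suffers a loss exactly when the group is abelian. With real data, the group must in addition have exponent dividing 4. The loss is never more than a factor $4/\pi$ for complex data or $\pi/2$ for real data. Our main result is that approximating the linear minimax MSE within any smaller constant factor is NP-hard, even for scalar channels, white noise, and semidirect products of two cyclic groups. For real block circulant systems, the estimator designed for complex data loses at most $\pi^2/8$ when the system is known, and at most $\pi^4/32$ under real block circulant perturbations. Both constants are sharp.

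## 1 Introduction

In multichannel estimation it is natural to bound each input separately. The worst-case bias of a linear estimator is then the maximum of a convex quadratic function over a product of balls, which is usually intractable. Beck, Eldar and Ben-Tal [1] showed that this difficulty disappears for block circulant systems. Every eigenspace of a Hermitian block circulant matrix contains a complex vector whose blocks have equal norms. The individual bounds can therefore be *pooled* into one bound on the total energy, and the methods of [3] apply. Block circulant uncertainty under a single bound is treated in [2].

This argument needs both cyclic symmetry and complex inputs. A circular array may instead have the symmetry of a dihedral group, and pixel values are real. It is then natural to ask whether symmetry itself makes the problem tractable, and what is lost by pooling when the argument fails. We have not found these questions in the literature.

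Much is known without symmetry. Semidefinite relaxation approximates the maximum of a positive semidefinite form over the cube within $\pi/2$ [4, 5], and over the complex polydisc within $4/\pi$ [6]. Briët, Regev and Saket [8] proved that improving either constant is NP-hard for general matrices. For intersections of ellipsoids and structured perturbations, the general bounds of [9, 10] carry logarithmic factors. Among symmetric problems, clique and coloring are NP-hard on circulant graphs [11].

Our main theorem shows that the thresholds of [8] hold for the minimax MSE even when all channels are equivalent under a semidirect product of two cyclic groups. For complex data, a single cyclic extension thus leads from an exact formula to the largest possible inapproximability factor. The obstacle in the proof is that a symmetric instance admits superpositions of all translates of any partial solution. We control these by a gap problem that is stable under superposition. As in [8], soundness comes from the central limit theorem. In place of smooth label cover we use tensor powers, analyzed by the argument of Dinur and Steurer [12].

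Section 2 states the problem. Section 3 computes a constant $\kappa(\Gamma)$ for each group and determines when it equals 1. Section 4 identifies $1/\kappa(\Gamma)$ as the worst loss from pooling, and treats real block circulant uncertainty. Section 5 contains the hardness theorem, and Section 6 gives examples. All estimators in this paper are linear.

## 2 Problem Formulation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm, and $\|z\|_T^2=z^*Tz$. Averages over finite sets are denoted by $E$, and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. We put
$$c_{\mathbb R}=2/\pi,\qquad c_{\mathbb C}=\pi/4 .$$
Thus $c_{\mathbb K}=(E|\gamma|)^2$ for a standard Gaussian variable $\gamma$ in $\mathbb K$.

Let $\Gamma$ be a group of order $N$. A block matrix indexed by $\Gamma$ is *$\Gamma$-circulant* if its $(g,h)$ block depends only on $g^{-1}h$. Equivalently, it commutes with all translations $(x_g)\mapsto(x_{h^{-1}g})$. For $\Gamma=\mathbb Z_N$ these are the block circulant matrices.

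We observe
$$y=Hx+w,\qquad x=(x_g)_{g\in\Gamma},\quad x_g\in\mathbb K^m,\quad \|x_g\|_T\le L ,$$
where $T\succ0$ and $w$ has zero mean and covariance $C\succ0$. The matrices $H$ and $C$ are $\Gamma$-circulant over $\mathbb K$, and $H$ has full column rank. Except in Sections 4.2 and 6.2, $H$ is known. The worst-case MSE of $\hat x=Gy$ and its minimum are
$$R(G)=\max_{\|x_g\|_T\le L,\ g\in\Gamma}\|(I-GH)x\|^2+\mathrm{Tr}(GCG^*),\qquad V=\min_G R(G).$$
Pooling the constraints into $\sum_g\|x_g\|_T^2\le NL^2$ gives the upper bounds
$$R_0(G)=NL^2\|(I-GH)T^{-1/2}\|_{op}^2+\mathrm{Tr}(GCG^*),\qquad V_0=\min_GR_0(G),$$
where $T$ acts on each block. Both objectives are strictly convex, coercive, and invariant under simultaneous translation of rows and columns. Their minimizers are therefore unique and $\Gamma$-circulant.

The minimizer $G_0$ of $R_0$ is the *pooled estimator*. It is computed by a semidefinite program [3]. For $T=I$ it is the shrunken least-squares estimator [1, 3]
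$$G_0=\frac{NL^2}{NL^2+B}(H^*C^{-1}H)^{-1}H^*C^{-1},\qquad B=\mathrm{Tr}\,(H^*C^{-1}H)^{-1}.$$
In this case $I-G_0H$ is a multiple of the identity, so that
$$R(G_0)=V_0=\frac{NL^2B}{NL^2+B}.\tag{1}$$

## 3 Group Circulant Matrices and Irreducible Representations

Define
$$\kappa_{\mathbb K}(\Gamma)=\inf_{m,\,A}\ \frac{\max_{\|x_g\|\le1}x^*Ax}{N\lambda_{\max}(A)},$$
where $A$ ranges over nonzero positive semidefinite $\Gamma$-circulant matrices with $m\times m$ blocks. Lemma 4.1 of [1] implies that $\kappa_{\mathbb C}(\mathbb Z_N)=1$.

If $P$ is the orthogonal projector onto a nonzero subspace $W$, then duality of norms gives
$$\max_{\|x_g\|\le1}\|Px\|^2=N\max_{0\ne f\in W}\frac{(E_g\|f_g\|)^2}{E_g\|f_g\|^2}.\tag{2}$$

Let $U$ be an irreducible unitary representation of $\Gamma$ on $\mathbb K^d$, and let $Q\succeq0$ have trace 1. Put
$$\kappa(U,Q)=d\,\max_{\|v\|=1}\Big(E_g\sqrt{v^*U(g)QU(g)^*v}\Big)^2 .$$

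**Theorem 3.1** *We have $\kappa_{\mathbb K}(\Gamma)=\min_{U,Q}\kappa(U,Q)$. The infimum defining $\kappa_{\mathbb K}(\Gamma)$ is attained at an orthogonal projector.*

**Proof:** The top eigenspace of $A$ is translation invariant, so it contains an irreducible invariant subspace $W$. Its projector $P$ is $\Gamma$-circulant, and $A\succeq\lambda_{\max}(A)P$. It suffices to consider such projectors.

Identify $W$ with a representation $U$, and let $Z:\mathbb K^d\to\mathbb K^m$ be evaluation at the identity of $\Gamma$. The elements of $W$ are then $f_g=ZU(g)^*v$. Conversely, every $Z\neq0$ defines an irreducible invariant subspace in this way. Scale $Z$ so that $Q=Z^*Z$ has trace 1.

The matrix $E_gU(g)QU(g)^*$ is self-adjoint and commutes with $U$, so it equals $I/d$. Hence $E_g\|f_g\|^2=\|v\|^2/d$, and (2) equals $N\kappa(U,Q)$. The minimum over $U,Q$ exists by compactness. □

For $s\ge3$, let $\ell=s$ if $s$ is odd and $\ell=s/2$ if $s$ is even. The circumradius of a regular $2\ell$-gon gives
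$$\gamma_s:=\max_\phi\frac1s\sum_{k=0}^{s-1}\Big|\cos\Big(\phi+\frac{2\pi k}s\Big)\Big|=\frac1{\ell\sin(\pi/2\ell)} .\tag{3}$$
This decreases from $1/\sqrt2$ to $2/\pi$ as $\ell$ increases from 2.

**Theorem 3.2**

1. *If $U$ has dimension $d$, then $\kappa(U,Q)\ge d(E|v_1|)^2\ge c_{\mathbb K}$, where $v$ is uniform on the unit sphere of $\mathbb K^d$.*
2. *If $\Gamma$ is abelian of exponent $s$, then $\kappa_{\mathbb R}(\Gamma)=2\gamma_s^2>8/\pi^2$ for $s\ge3$, and $\kappa_{\mathbb R}(\Gamma)=1$ for $s\le2$.*
3. *$\kappa_{\mathbb C}(\Gamma)=1$ if and only if $\Gamma$ is abelian, and $\kappa_{\mathbb R}(\Gamma)=1$ if and only if $\Gamma$ is abelian of exponent 1, 2 or 4.*

**Proof:** See Appendix A. □

Part 1 is the classical averaging argument, and a constant of the same form appears in [7].

## 4 Accuracy of the Pooled Estimator

### 4.1 Known H

**Theorem 4.1** *For every system of Section 2,*
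$$V\le R(G_0)\le V_0\le V/\kappa_{\mathbb K}(\Gamma).$$
*For each $\Gamma$, the supremum of $R(G_0)/V$ over all systems and block sizes equals $1/\kappa_{\mathbb K}(\Gamma)$, even with $T$ and $C$ restricted to identity matrices.*

**Proof:** Write $\kappa=\kappa_{\mathbb K}(\Gamma)$. If $G$ is $\Gamma$-circulant, then so is $T^{-1/2}(I-GH)^*(I-GH)T^{-1/2}$. Hence $R(G)\ge\kappa R_0(G)$. Applying this to the minimizer of $R$ gives $V\ge\kappa V_0$. The other inequalities follow from $R\le R_0$.

Now let $P$ be the projector of Theorem 3.1. Take $L=1$, $T=I$, $C=I$ and $H=t(I-P)+t^{-1}P$. Then $B\ge t^2$, so (1) gives $R(G_0)\to N$ as $t\to\infty$. The estimator $G=t^{-1}(I-P)$ satisfies $I-GH=P$, and $R(G)\to\kappa N$. □

The pooled estimator is therefore minimax for all systems precisely for the groups in Theorem 3.2(3). For real block circulant systems, these are the cases $N=1,2,4$. The worst loss is $9/8$ for $N=3$ and tends to $\pi^2/8$ as $N\to\infty$. The constant $8/\pi^2$ is the familiar share of a square wave's power carried by its fundamental frequency.

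### 4.2 Unknown H with Real Perturbations

Let $\Gamma=\mathbb Z_N$ and let $H,C,T$ be real. As in [1], replace $H$ by $H+\Delta$, where $\Delta$ is block circulant with blocks satisfying $\|\Delta_i\|\le\rho_i$. Let $R_{\mathbb K}(G)$ be the worst-case MSE when both $x$ and $\Delta$ have entries in $\mathbb K$, and let $V_{\mathbb K}$ be its minimum over matrices $G$ with entries in $\mathbb K$.

The estimator of [1, Theorem 4.2] is the minimizer $G_{\mathbb C}$ of $R_{\mathbb C}$. It is unique, and hence real and block circulant.

**Theorem 4.2** *For every real system of this form,*
$$V_{\mathbb R}\le R_{\mathbb R}(G_{\mathbb C})\le V_{\mathbb C}\le\frac{\pi^4}{32}V_{\mathbb R}.$$
*No smaller constant bounds $R_{\mathbb R}(G_{\mathbb C})/V_{\mathbb R}$ for all $N$, even for scalar channels with white noise.*

**Proof:** Only the last inequality needs proof. The minimizer of $R_{\mathbb R}$ is block circulant, so fix a real block circulant $G$. Let $\beta_{\mathbb K}$ be the maximum of $\|(I-G(H+\Delta))T^{-1/2}\|_{op}$ over admissible $\Delta$ with entries in $\mathbb K$. By Theorem 3.2(2), it suffices to show that $\beta_{\mathbb R}\ge(2/\pi)\beta_{\mathbb C}$, because $(8/\pi^2)(2/\pi)^2=32/\pi^4$.

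Put $\omega=e(-1/N)$ and $\widehat\Delta_j=\sum_i\omega^{ij}\Delta_i$, and define $\widehat G_j,\widehat H_j$ in the same way. The operator norm of a block circulant matrix is the largest operator norm of these components. Choose $j$ and complex vectors with $\|v\|=\|z\|_T=1$ at which $\beta_{\mathbb C}$ is attained. With $a=v^*(I-\widehat G_j\widehat H_j)z$ and $p=\widehat G_j^*v$, we have
$$\beta_{\mathbb C}\le|a|+\sum_i\rho_i\|p\|\,\|z\|.$$

For any $\phi$, maximize $|\mathrm{Re}\,e(\phi)(a-p^*\widehat\Delta_jz)|$ over real $\Delta$. This gives
$$\beta_{\mathbb R}\ge|\mathrm{Re}\,e(\phi)a|+\sum_i\rho_i\big\|\mathrm{Re}\big(e(\phi)\omega^{ij}\bar pz^{\mathsf T}\big)\big\|.\tag{4}$$
For a complex array $Y$, after a shift of $\phi$,
$$\|\mathrm{Re}\,e(\phi)Y\|^2=\|Y\|^2\big(b\cos^2 2\pi\phi+(1-b)\sin^22\pi\phi\big)$$
for some $b\in[0,1]$. By concavity of the square root, the average of $\|\mathrm{Re}\,e(\phi)Y\|$ over $\phi$ is at least $(2/\pi)\|Y\|$. Averaging (4) proves the inequality. Sharpness is shown in Section 6.2. □

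## 5 Complexity of the Minimax MSE for T = I

By Theorems 3.2 and 4.1, formula (1) approximates $V$ within a factor $1/c_{\mathbb K}$ for every group. We now show that no polynomial-time algorithm improves this constant unless P = NP.

Let $q$ be prime and let $\alpha$ have multiplicative order $D$ modulo $q$. The group $\mathbb Z_q\rtimes\mathbb Z_D$ has multiplication
$$(\theta,z)(\theta',z')=(\theta+\alpha^z\theta',\,z+z').$$

**Theorem 5.1** *Fix $\mathbb K$ and $0<\varepsilon<1/10$. Consider systems with scalar channels, $T=1$, $C=I$, $L=1$ and $\Gamma=\mathbb Z_q\rtimes\mathbb Z_D$. The input consists of $q,D,\alpha$ and an explicit nonsingular $\Gamma$-circulant matrix $H$ with rational real and imaginary parts. It is NP-hard to distinguish*
$$V\ge(1-\varepsilon)N\qquad\text{from}\qquad V\le(c_{\mathbb K}+\varepsilon)N,$$
*even when $(1-\varepsilon)N\le R(G_0)\le N$. In particular, approximating $V$ within any constant factor smaller than $4/\pi$ for complex data, or $\pi/2$ for real data, is NP-hard.*

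Thus it is also hard to decide whether the pooled estimator is nearly optimal or nearly as poor as Theorem 4.1 permits. The theorem concerns the value $V$. It makes no claim about the complexity of producing a good matrix $G$ without evaluating it.

### 5.1 Three Lemmas

We use the following form of the PCP theorem [13]. Consider formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses. We call the latter *far from satisfiable*.

**Lemma 5.1** *For each $\eta>0$ there is an integer $r$ with the following property. Put $\Lambda=7^r$. Given such a formula with $\nu$ clauses and an integer $M\ge\nu^r$, one can construct, in time polynomial in $M$, a rational basis of a nonzero subspace $\mathcal S\subset\mathbb C^{M\times\Lambda}$ such that:*

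1. *If the formula is satisfiable, then $\mathcal S$ contains a 0–1 array with exactly one 1 in each row.*
2. *If it is far from satisfiable, then $\sum_v\max_a|u_{v,a}|^2\le\eta\|u\|^2$ for all $u\in\mathcal S$.*

**Proof:** See Appendix B. □

Part 2 also covers arrays supported on very few rows. This is what allows us to add translates of different arrays.

**Lemma 5.2** *Fix a finite set $\mathcal K$ of nonzero integers. For every sufficiently large odd $D$, one can find in time polynomial in $D$ a prime $q\le D^{O(1)}$ and an element $\alpha$ of order $D$ modulo $q$ such that:*

1. *The residues $k\alpha^c$, for $(k,c)\in\mathcal K\times\mathbb Z_D$, are distinct.*
2. *If $\alpha^{c_1}+\alpha^{c_2}=\alpha^{c_3}+\alpha^{c_4}$ modulo $q$, then $\{c_1,c_2\}=\{c_3,c_4\}$.*

**Proof:** See Appendix C. □

The last lemma is a standard form of Lindeberg's estimate.

**Lemma 5.3** *Let $X_a$ be finitely many independent, bounded, zero-mean variables in $\mathbb K$, with $EX_a^2=0$ if $\mathbb K=\mathbb C$. For an absolute constant $A_0$,*
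$$E\Big|\sum_aX_a\Big|\le\Big(c_{\mathbb K}\sum_aE|X_a|^2\Big)^{1/2}+A_0\Big(\sum_aE|X_a|^3\Big)^{1/3}.$$

**Proof:** Put $\tau^3=\sum_aE|X_a|^3$, which we may assume positive. The function $\sqrt{|z|^2+\tau^2}$ is within $\tau$ of $|z|$, and its third derivatives are $O(\tau^{-2})$. Replace the $X_a$ one at a time by Gaussian variables with the same real covariance. By Taylor's formula, the expectation of this function of the sum changes by $O(\tau^{-2}\tau^3)$ in total. The expected modulus of the Gaussian sum is the first term on the right. □

### 5.2 Proof of Theorem 5.1

The proof has four parts. We construct an invariant subspace, analyze it for each kind of formula, and then build a system that barely observes it. Put $\varepsilon'=\varepsilon/10$.

**The subspace.** If $\mathbb K=\mathbb C$, let $\psi(t)=e(t)$ and $\mathcal K=\{1\}$. If $\mathbb K=\mathbb R$, let $\psi$ be a Fejér mean of the square wave $\mathrm{sgn}\cos2\pi t$ with $\int_0^1\psi^2\ge1-\varepsilon'$, and let $\mathcal K$ be its set of frequencies. This set is symmetric and omits zero. In both cases $|\psi|\le1$.

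Choose $\eta$ with $3A_0|\mathcal K|^{1/2}\eta^{1/6}\le\varepsilon'$, and take $r,\Lambda$ from Lemma 5.1. Fix distinct primes $p_1,\dots,p_\Lambda>1/\varepsilon'$. Define functions $s_a$ on $\mathbb Z_{p_a}$ as follows:

- In the complex case, $s_a(t)=e(t/p_a)$.
- In the real case, $s_a$ vanishes at one point and takes each of the values $\pm1$ at half of the others.

Then $Es_a=0$, $|s_a|\le1$ and $E|s_a|^2\ge1-\varepsilon'$. All choices so far depend only on $\varepsilon$.

Given a formula, choose a prime $M\ge\nu^r$ of polynomial size that exceeds a sufficiently large constant. Let $\mathcal S$ be given by Lemma 5.1, and put $D=Mp_1\cdots p_\Lambda$. By the Chinese remainder theorem, we may write elements of $\mathbb Z_D$ as $z=(v,z_1,\dots,z_\Lambda)$, with $v\in\mathbb Z_M$ and $z_a\in\mathbb Z_{p_a}$. For $u\in\mathcal S$ define
$$\tilde u(z)=\sum_au_{v,a}s_a(z_a).$$

Take $q,\alpha$ from Lemma 5.2 and let $\Gamma=\mathbb Z_q\rtimes\mathbb Z_D$. Let $W$ consist of the $\mathbb K$-valued functions of the form
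$$f(\theta,z)=\sum_{c\in\mathbb Z_D}\sum_{k\in\mathcal K}\widetilde{u^{c,k}}(z-c)\,e(k\alpha^{-c}\theta/q),\qquad u^{c,k}\in\mathcal S .\tag{5}$$
Replacing $(\theta,z)$ by $(\theta',z')(\theta,z)$ turns a term of index $(c,k)$ into a term of index $(c-z',k)$, multiplied by a constant. Hence $W$ is invariant and its projector $P$ is $\Gamma$-circulant. In the real case the family (5) is closed under conjugation, so it is the complexification of $W$. In both cases $W\ne0$.

**Satisfiable formulas.** Let $u$ be the array in Lemma 5.1(1). Then $x(\theta,z)=\tilde u(z)\psi(\theta/q)$ belongs to $W$. Since the frequencies in $\mathcal K$ are distinct modulo $q$,
$$|x_g|\le1\ \ (g\in\Gamma),\qquad\|x\|^2\ge(1-2\varepsilon')N.\tag{6}$$

**Formulas far from satisfiable.** Let $f\in W$, and write $c=(c_0,c_1,\dots,c_\Lambda)$. For fixed $(\theta,v)$ we have $f=\sum_aX_a$, where
$$X_a=\sum_{c,k}u^{c,k}_{v-c_0,a}\,s_a(z_a-c_a)\,e(k\alpha^{-c}\theta/q).$$
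As functions of the uniform variables $z_a$, the $X_a$ are independent and have zero mean. In the real case they are real, being conditional expectations of $f$. In the complex case $X_a$ is a multiple of $s_a(z_a)$, so its square has mean zero. Thus Lemma 5.3 applies.

Define
$$\mu_a(v)=\sum_{c,k}|u^{c,k}_{v-c_0,a}|^2,\qquad\mu(v)=\sum_a\mu_a(v),\qquad\mu_*(v)=\max_a\mu_a(v).$$
Lemma 5.2(1) gives $E|f|^2\ge(1-\varepsilon')E_v\mu$. Applying Lemma 5.1(2) to each $u^{c,k}$ and summing gives
$$E_v\mu_*\le\eta\,E_v\mu .\tag{7}$$

By Lemma 5.2(2), for each $k\in\mathcal K$ and all coefficients $b_c$,
$$E_\theta\Big|\sum_cb_c\,e(k\alpha^{-c}\theta/q)\Big|^4\le2\Big(\sum_c|b_c|^2\Big)^2 .$$
The triangle inequality over $k$, followed by Cauchy–Schwarz, yields $E_{\theta,z_a}|X_a|^4\le2|\mathcal K|^2\mu_a^2$. Consequently
$$\sum_aE_{\theta,z_a}|X_a|^3\le2|\mathcal K|^{3/2}\mu_*^{1/2}\mu .$$
Now apply Lemma 5.3 and average over $(\theta,v)$. Jensen's and Hölder's inequalities, together with (7), give
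$$E|f|\le\sqrt{c_{\mathbb K}E|f|^2}+2A_0|\mathcal K|^{1/2}(E\mu_*)^{1/6}(E\mu)^{1/3}\le(\sqrt{c_{\mathbb K}}+\varepsilon')\sqrt{E|f|^2}.$$
By (2),
$$\max_{|x_g|\le1}\|Px\|^2\le(c_{\mathbb K}+3\varepsilon')N.\tag{8}$$

**The system.** Terms of (5) with different indices $(c,k)$ are orthogonal, and the images $\tilde u$ of the basis of $\mathcal S$ have a rational Gram matrix. So the entries of $P$ are explicit sums of rational multiples of roots of unity, and can be approximated in polynomial time. By rounding one row, we obtain a rational $\Gamma$-circulant $H$ over $\mathbb K$ with
$$\|H-N(I-P)-2N^{-2}P\|_{op}\le N^{-2}.$$
This matrix is nonsingular, and $\|Hx\|\le3N^{-2}\|x\|$ for $x\in W$.

For every $G$ and every $x\in W$ with $\|x\|^2\le N$,
$$\|(I-GH)x\|^2+\|G\|^2\ge\min_{t\ge0}\big[(\|x\|-t\|Hx\|)_+^2+t^2\big]=\frac{\|x\|^2}{1+\|Hx\|^2}\ge\frac{\|x\|^2}{1+9N^{-3}}.\tag{9}$$
Take $\|x\|^2=N$ in (9) and use (1). For large $N$, this shows that $(1-\varepsilon)N\le R(G_0)=V_0\le N$ for both kinds of formula.

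If the formula is satisfiable, (6) and (9) give $V\ge(1-\varepsilon)N$.

If it is far from satisfiable, take $G=(I-P)/N$. Then $\|I-GH-P\|_{op}\le N^{-3}$ and $\|G\|^2\le1/N$. By (8), $V\le(c_{\mathbb K}+\varepsilon)N$ for large $N$.

Finally, $N=qD$ is polynomial in $\nu$, and it is as large as required by the choice of $M$. □

Inequality (8) also shows, without any complexity assumption, that $\inf_\Gamma\kappa_{\mathbb K}(\Gamma)=c_{\mathbb K}$.

## 6 Examples

### 6.1 Known H

Let $\mathbb K=\mathbb C$ and let $\Gamma$ be the dihedral group of order 8. Its two-dimensional representation $U$ is generated by the Pauli matrices $\sigma_x,\sigma_z$. Take the rank-one matrix
$$Q=\tfrac12\big(I+(\sigma_x+\sigma_y+\sigma_z)/\sqrt3\big),$$
which corresponds to scalar channels. It has four conjugates $Q_i$. For a unit vector $v$, the numbers $t_i=v^*Q_iv/2$ lie in $[0,1/2]$ and satisfy $\sum t_i=1$ and $\sum t_i^2=1/3$.

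On this interval, $\sqrt t$ lies below the quadratic that is tangent to it at $1/6$ and agrees with it at $1/2$. Hence $\sum\sqrt{t_i}$ is largest at $(1/2,1/6,1/6,1/6)$, which is attained when $Q=vv^*$. It follows that $\kappa(U,Q)=(2+\sqrt3)/4$.

With eight channels, the worst loss is therefore at least $8-4\sqrt3\approx1.07$. By Theorem 3.2(1), it is at most $9/8$ for complex data over any dihedral group.

### 6.2 Unknown H

Consider $N\ge3$ scalar channels with $T=L=1$ and $\rho_i=1/N$. Let $P$ project onto the frequencies $\pm1$, and take
$$H=P+t(I-P),\qquad C=t^{-1}I,\qquad t\ge1.$$

The complex perturbation $\Delta_i=-\omega^{-i}/N$ makes $H+\Delta$ annihilate the input $x_k=\omega^k$. Thus $R_{\mathbb C}(G)\ge N+\mathrm{Tr}(GCG^*)$ for every $G$. Consequently $G_{\mathbb C}=0$ and $R_{\mathbb R}(G_{\mathbb C})=N$.

For real perturbations and inputs, (3) gives $|\widehat\Delta_1|\le\gamma_N$ and $\|Px\|^2\le2\gamma_N^2N$. The least-squares estimator therefore satisfies
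$$R_{\mathbb R}(H^{-1})\le2\gamma_N^4N+Nt^{-2}+Nt^{-1}.$$
As $t$ and $N$ tend to infinity, $R_{\mathbb R}(G_{\mathbb C})/R_{\mathbb R}(H^{-1})$ has lower limit at least $\pi^4/32\approx3.04$. This completes the proof of Theorem 4.2.

## A Proof of Theorem 3.2

**Part 1.** Replace the maximum over $v$ by the average over the sphere. If $\lambda_i$ are the eigenvalues of $Q$, concavity gives
$$E\sqrt{\textstyle\sum_i\lambda_i|v_i|^2}\ge\sum_i\lambda_iE|v_i|=E|v_1|.$$
For a standard Gaussian vector $\gamma\in\mathbb K^d$, we have $\sqrt{c_{\mathbb K}}=E\|\gamma\|\,E|v_1|\le\sqrt d\,E|v_1|$.

**Part 2.** One-dimensional representations give the value 1. Every other real irreducible representation of an abelian group acts by a cyclic group of plane rotations, of some order $s'\ge3$ dividing $s$. If $s\ge3$, the order $s'=s$ occurs.

Let $Q$ have eigenvalues $b$ and $1-b$, with $b\ge1/2$. Then $\kappa(U,Q)=2\max_\phi h_\phi(b)^2$, where
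$$h_\phi(b)=E_k\sqrt{b\cos^2(\phi+2\pi k/s')+(1-b)\sin^2(\phi+2\pi k/s')}.$$
Choose $\phi$ attaining (3). The function $h_\phi$ is concave, with $h_\phi(1)=\gamma_{s'}$ and $h_\phi(1/2)=1/\sqrt2\ge\gamma_{s'}$. Therefore $\min_Q\kappa(U,Q)=2\gamma_{s'}^2$, attained at $b=1$. Since $s'$ divides $s$, we have $\gamma_{s'}\ge\gamma_s$, and the formula follows.

**Part 3.** Complex irreducible representations of abelian groups have dimension 1, so $\kappa_{\mathbb C}(\Gamma)=1$ for these groups.

A nonabelian group has a complex irreducible representation $U$ of dimension $d\ge2$. We find $Q$ whose conjugates span all $d\times d$ matrices. Such orbits are known as informationally complete covariant measurements [14].

Let $\Gamma$ act on the matrices by conjugation. An irreducible representation $U'$ occurs in this action with multiplicity
$$\dim\mathrm{Hom}_\Gamma(U'\otimes U,U)\le\dim U' .$$
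The action is thus a quotient of the regular representation, so the orbit of some matrix spans it. Spanning means that some minor, which is a polynomial in the entries of $Q$, is nonzero. A nonzero polynomial cannot vanish on all positive definite matrices. We may therefore take $Q\succ0$ with trace 1.

Suppose that $\kappa(U,Q)=1$. Equality in Cauchy–Schwarz gives a unit vector $v$ with $v^*U(g)QU(g)^*v=1/d$ for all $g$. Then $vv^*-I/d$ is orthogonal to every matrix, which is impossible for $d\ge2$. Hence $\kappa_{\mathbb C}(\Gamma)<1$.

Identifying $\mathbb C^m$ with $\mathbb R^{2m}$ shows that $\kappa_{\mathbb R}(\Gamma)\le\kappa_{\mathbb C}(\Gamma)$. The real statement now follows from Part 2, since $2\gamma_s^2=1$ only for $s=4$. □

## B Proof of Lemma 5.1

We first treat arrays $u\in\mathbb C^{\nu\times7}$. Rows correspond to clauses, and the seven *labels* in a row are the satisfying assignments of that clause.

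A *test* consists of two distinct rows $v,v'$, a weight, and maps $\varphi,\varphi'$ from their labels to a common set. We use two families of tests:

- For each variable and each pair of clauses containing it, the maps read that variable and the weight is 1.
- For each pair of distinct clauses, the maps have the same constant value and the weight is $1/\nu$.

The total weight at each row is $b=13-1/\nu$. Write $(\varphi u_v)(t)=\sum_{\varphi(a)=t}u_{v,a}$, and define positive semidefinite matrices $\mathcal L_\pm$ by
$$u^*\mathcal L_\pm u=\sum_{\text{tests}}\text{weight}\cdot\|\varphi u_v\pm\varphi'u_{v'}\|^2 .$$

Let $\mathcal S_1=\ker\mathcal L_-$. A satisfying assignment gives a 0–1 element of $\mathcal S_1$ with one 1 in each row. Moreover $\mathcal S_1$ is never zero. Indeed, a single row passes all tests if its sum and its three sums over the labels making a given variable true all vanish. These are four conditions on seven unknowns.

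Since $\|\varphi u_v\|^2\le7\|u_v\|^2$, we have $\mathcal L_-\preceq182I$. Let $J$ map an array to its vector of row sums, and define
$$K=I-\mathcal L_-/182,\qquad K'=(1-b/91)J^*J+\mathcal L_+/182 .$$
These matrices have the following properties:

1. $0\preceq K\preceq I$, and $K$ is the identity on $\mathcal S_1$.
2. $K'=F^*F$ for a matrix $F$ with nonnegative entries.
3. $K$ and $K'$ agree on the diagonal and between different rows of the array. In all positions, $|K_{ij}|\le K'_{ij}$.

Suppose now that the formula is far from satisfiable. We claim that
$$\|Ff\|^2\le\lambda\|Jf\|^2\quad\text{for all }f\ge0,\qquad\lambda=1-\delta/546.\tag{10}$$
By convexity at fixed row sums, it suffices to consider arrays $f$ in which row $v$ has the entry $t_v$ at one chosen label and zeros elsewhere.

Let $\mathcal B$ be the set of clauses whose chosen label disagrees with that of another clause. The clauses outside $\mathcal B$ can be satisfied simultaneously, so $|\mathcal B|\ge\delta\nu$. If $\bar t$ is the mean of the $t_v$, then
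$$f^*\mathcal L_-f\ge\sum_v(t_v-\bar t)^2+\sum_{v\in\mathcal B}t_v^2 .$$
It follows that $\delta\nu\bar t^2\le\sum_{v\in\mathcal B}\bar t^2\le2f^*\mathcal L_-f$, and hence $\|t\|^2\le(3/\delta)f^*\mathcal L_-f$. By property 3,
$$\|Ff\|^2=f^*Kf=\|t\|^2-f^*\mathcal L_-f/182,$$
which proves (10).

We next tensorize, following [12]. For a nonnegative array $f$ on the $r$-fold product,
$$\|F^{\otimes r}f\|^2\le\lambda^r\|J^{\otimes r}f\|^2 .\tag{11}$$
To see this, replace $F$ by $J$ in one factor at a time. The other factors preserve nonnegativity, so (10) applies to every slice.

Regard the elements of $\mathcal S_1^{\otimes r}$ as arrays with $\nu^r$ rows and $7^r$ columns, and let $\Pi$ be the projector onto this subspace. Property 1 gives $\Pi\preceq K^{\otimes r}$. For $u\in\mathcal S_1^{\otimes r}$, let $f$ retain one entry of largest modulus in each row. By properties 2 and 3 and by (11),
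$$\|\Pi f\|^2\le f^*K^{\otimes r}f\le\|F^{\otimes r}|f|\|^2\le\lambda^r\|f\|^2 .$$
Since $\|f\|^2=f^*u=(\Pi f)^*u$, we conclude that $\|f\|^2\le\lambda^r\|u\|^2$.

Choose $r$ with $2\lambda^r\le\eta$. Obtain $\mathcal S$ by repeating each row either $\lfloor M/\nu^r\rfloor$ or $\lceil M/\nu^r\rceil$ times, for a total of $M$ rows. This costs at most a factor 2 and proves Part 2. The tensor power of the 0–1 solution, with its rows repeated, proves Part 1. □

## C Proof of Lemma 5.2

Let $\zeta=e(1/D)$. Both properties hold in $\mathbb C$ with $\zeta$ in place of $\alpha$. Indeed, $-1$ is not a power of $\zeta$, and a nonzero sum of two complex numbers of modulus 1 determines the unordered pair.

We must therefore prevent $O(D^4)$ nonzero elements of $\mathbb Z[\zeta]$ from vanishing modulo $q$ under $\zeta\mapsto\alpha$. All their conjugates are bounded in terms of $\mathcal K$. Each thus has a nonzero integer norm of size $\exp(O(D))$, with $O(D)$ prime factors.

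If $q\equiv1\pmod D$ is prime and $\alpha$ has order $D$, then $\zeta\mapsto\alpha$ defines a ring homomorphism to $\mathbb Z_q$. An element can map to zero only if $q$ divides its norm. So only $O(D^5)$ primes are excluded.

Linnik's theorem [15, Chapter 18] states that the least prime congruent to 1 modulo $h$ is at most $h^{O(1)}$ for $h\ge2$. Apply it with $h=jD$ for $1\le j\le D^6$. By the divisor bound, each resulting prime arises from at most $D^{o(1)}$ values of $j$. We obtain $D^{6-o(1)}$ distinct primes of polynomial size, and for large $D$ one of them is not excluded. Exhaustive search finds $q$ and $\alpha$ and checks both properties in polynomial time. □
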